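\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathcal{R}}
\DeclareMathOperator{\ee}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Regret Analysis of Thompson Sampling\\ for Unknown Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the $\tilde O(\sqrt T)$ bound of Ouyang, Gagrani and Jain on the expected regret of Thompson sampling with dynamic episodes (TSDE) in Linear Quadratic (LQ) control. The proof has two lemmas. The first bounds all states and sampling errors by one random variable of logarithmic size. The second reads the prediction error of a whole episode off the stopping rule. The resulting bound is $O(\sqrt T\log^{3/2}T)$, and the prior need not be Gaussian. We assume the stability property that the original proof uses. The original statement has a weaker condition on the spectral radius in its place, and we show by an example that this condition allows exponential regret.
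\end{abstract}

\section{Introduction}

A controller that does not know its plant has to learn while it acts, and regret measures the price of doing so. For LQ systems, optimistic algorithms attain regret $\tilde O(\sqrt T)$ with high probability \cite{AS11}, where $\tilde O(\cdot)$ suppresses constants and logarithms. Thompson sampling is easier to compute, since it only draws a model from the posterior and applies the optimal gain of that model for a while \cite{AS15}.

Ouyang, Gagrani and Jain \cite{OGJ} introduced the {\tt TSDE} schedule for these draws. Their main theorem bounds its expected regret by $\tilde O(\sqrt T)$. Gagrani et al.\ \cite{GSMNO} analyzed a variant with a minimum episode length along the same lines. Other square-root bounds for Thompson sampling hold with high probability \cite{AL18,Kargin} or use added excitation \cite{Kim}. They concern different algorithms and do not imply the theorem of \cite{OGJ}.

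The simplest earlier proof that we know is the one shared by \cite{OGJ} and \cite{GSMNO}. In \cite{OGJ} it takes nine lemmas and two more quoted from \cite{AS15}. Its main step splits each prediction error into a parameter error and a weighted norm of the regressor. The first factor is handled by posterior calculations at stopping times, and the second by the elliptical potential lemma. Several mixed moments of the state must then be estimated.

In this paper, we do not split the prediction error. Its square, summed over an episode, is the increment of a single quadratic form, and the determinant stopping rule bounds that increment directly. This removes the elliptical potential lemma. We also bound every error term, path by path, in terms of one random variable. This removes the mixed moments, and the posterior is used only at deterministic times.

The other ingredients are known, and we prove them where they are used. The regret decomposition comes from \cite{AS11,OGJ}, and the comparison of matrices through their determinants from \cite{AS11}. The episode count and the use of the previous episode length as a predictable bound come from \cite{OGJ,OGNJ}. Averaging a likelihood ratio is the method of mixtures \cite{Robbins,APS11}, in the form given in \cite{WR20}. Transferring a confidence bound from the true parameter to a posterior sample follows \cite{RV14,ORV13}.

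One hypothesis needs correction. Assumption 2 of \cite{OGJ} bounds the spectral radius $\rho(H)$ of each closed-loop matrix $H$. The proof of Lemma 2 there applies it through $\|Hx\|\le\rho(H)\|x\|$, which is false in general. The hypothesis actually used is thus $\|H\|\le\delta<1$, and this is how the theorem is restated in \cite[Assumption 3]{GSMNO}. Our theorem contains that statement in full, with the same algorithm and with constants depending on the same quantities. Section \ref{sec:radius}, which the proof does not use, shows that it becomes false if the norm is replaced by the spectral radius.

\section{Problem Formulation}

\subsection{Preliminaries: Stochastic Linear Quadratic Control}

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. For a vector or matrix $X$, let $\|X\|_V^2=\tr(X^\top VX)$.

The state $x_t\in\R^n$ and the control $u_t\in\R^m$ satisfy $x_1=0$ and
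\begin{align}
x_{t+1}=Ax_t+Bu_t+w_t=\theta^\top z_t+w_t .
\end{align}
Here $\theta^\top=[A,B]$, $z_t=[x_t^\top,u_t^\top]^\top\in\R^d$ with $d=n+m$, and the $w_t$ are independent $N(0,I)$ vectors. The cost is $c_t=\|x_t\|_Q^2+\|u_t\|_R^2$, with $Q$ and $R$ positive definite.

For a parameter $\phi^\top=[A_\phi,B_\phi]$, let $S=S(\phi)$ be the positive definite solution of the Riccati equation and $G=G(\phi)$ the optimal gain:
\begin{align}
S=Q+G^\top RG+(A_\phi+B_\phi G)^\top S(A_\phi+B_\phi G),\qquad
G=-(R+B_\phi^\top SB_\phi)^{-1}B_\phi^\top SA_\phi .
\label{eq:riccati}
\end{align}
The optimal average cost is $J(\phi)=\tr S(\phi)$. By \eqref{eq:riccati},
\begin{align}
c_t=\|x_t\|_{S(\phi)}^2-\|\phi^\top z_t\|_{S(\phi)}^2
\qquad\text{whenever } u_t=G(\phi)x_t .
\label{eq:cost}
\end{align}

\subsection{Reinforcement Learning with Stationary Parameter}

The unknown parameter $\theta$ is drawn from a prior $\mu_1$, independently of the noise. At time $t$ the controller knows the history $h_t=(x_{1:t},u_{1:t-1})$. Its expected regret is
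\begin{align}
\Reg(T)=\ee\Big[\sum_{t=1}^T\big(c_t-J(\theta)\big)\Big].
\end{align}

\begin{assumption}\label{as:prior}
The prior is supported on a compact set $\Omega_1$, at each point of which the Riccati equation has a unique positive definite solution.
\end{assumption}

In \cite{OGJ} the prior must also be the restriction to $\Omega_1$ of a Gaussian law with independent columns of covariance $\Sigma_1$. We do not need this, and $\Sigma_1$ may be any positive definite matrix. As in \cite{OGJ}, we fix a finite bound $M$ for the continuous functions $\|\phi\|$, $\|S(\phi)\|$ and $\|G(\phi)\|$ on $\Omega_1$.

\section{Thompson Sampling Based Control Policy}

Define the likelihood and the information matrix by
\begin{align}
L_t(\phi)=\exp\Big(-\frac12\sum_{\tau<t}\|x_{\tau+1}-\phi^\top z_\tau\|^2\Big),
\qquad
V_t=\Sigma_1^{-1}+\sum_{\tau<t}z_\tau z_\tau^\top .
\label{eq:LV}
\end{align}
Both are determined by $h_t$, and $V_t^{-1}$ is the matrix $\Sigma_t$ of \cite{OGJ}. The posterior is $\mu_t(d\phi)\propto L_t(\phi)\mu_1(d\phi)$.

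Episode $k$ of {\tt TSDE} starts at time $t_k$ and has length $T_k=t_{k+1}-t_k$, where $t_1=1$ and $T_0=1$. The algorithm draws $\tilde\theta_k\sim\mu_{t_k}$ and applies $u_t=G(\tilde\theta_k)x_t$ for $t_k\le t<t_{k+1}$, where
\begin{align}
t_{k+1}=\min\{t>t_k:\ t>t_k+T_{k-1}\ \text{ or }\ \det V_t>2\det V_{t_k}\}.
\label{eq:stop}
\end{align}

Equivalently, we may draw a fresh sample $\phi_t\sim\mu_t$ at every time, set $\tilde\theta_k=\phi_{t_k}$, and discard the other samples. Then, for each fixed $t$,
\begin{align}
(h_t,\phi_t)\ \text{ has the same law as }\ (h_t,\theta).
\label{eq:TS}
\end{align}

\section{Regret Analysis}

Let $H(\phi)=A+BG(\phi)$ be the closed-loop matrix of the true system under the gain of $\phi$.

\begin{assumption}\label{as:stable}
There are constants $\alpha\ge1$ and $0<\delta<1$ such that, almost surely, $\|H(\psi_j)\cdots H(\psi_1)\|\le\alpha\delta^j$ for all $j\ge1$ and all $\psi_1,\dots,\psi_j\in\Omega_1$.
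\end{assumption}

The case $\alpha=1$ is the condition $\|H(\phi)\|\le\delta$ used in the proof in \cite{OGJ}. Below, $C$ denotes a constant that depends only on $n,m,\Sigma_1,M,\alpha,\delta$ and may change at each occurrence.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:prior} and \ref{as:stable}, {\tt TSDE} satisfies $\Reg(T)\le C\sqrt T\,(\log T)^{3/2}$ for all $T\ge3$.
\end{theorem}

Fix $T\ge3$. Let $K$ be the number of episodes started by time $T$, and truncate the last one by setting $t_{K+1}=T+1$. Put $D=\log_2(\det V_T/\det V_1)$. We first construct the random variable that controls all error terms. We then bound the number of episodes and the prediction errors.

\begin{lemma}\label{lm:Y}
There is a random variable $Y\ge1$ with $\ee[e^Y]\le CT$ such that, almost surely, for all $t\le T$,
\begin{align}
\|z_t\|^2\le CY,\qquad D\le CY,\qquad \|\theta-\phi_t\|_{V_t}^2\le CY .
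\end{align}
\end{lemma}

\begin{proof}
Let $\gamma$ be the law of a $d\times n$ matrix with independent $N(0,\Sigma_1)$ columns, and set
\begin{align*}
F_t(\psi)=\int\frac{L_t(\phi)}{L_t(\psi)}\,\gamma(d\phi),\qquad
Y=\log\sum_{t=1}^T\Big(e^{\|w_t\|^2/4}+F_t(\theta)+F_t(\phi_t)\Big).
\end{align*}
For fixed $\phi$, step $t$ multiplies $L_t(\phi)/L_t(\theta)$ by $\exp(v^\top w_t-\|v\|^2/2)$, where $v=(\phi-\theta)^\top z_t$. This factor has mean one given $\theta$ and the past. Hence $\ee[F_t(\theta)]=1$, and $\ee[F_t(\phi_t)]=1$ by \eqref{eq:TS}. It follows that $\ee[e^Y]=(2^{n/2}+2)T$. Also $Y\ge\log T\ge1$.

Since $\|w_t\|\le2\sqrt Y$, unrolling the dynamics under Assumption \ref{as:stable} gives $\|x_t\|\le2\alpha\sqrt Y/(1-\delta)$. This proves the first bound. Consequently $V_T\preceq(1+CTY)V_1$, so $D\le d\log_2(1+CTY)\le CY$.

For the third bound, let $\hat\theta_t=V_t^{-1}\sum_{\tau<t}z_\tau x_{\tau+1}^\top$. Completing the square shows that $\|\phi\|_{V_1}^2-2\log L_t(\phi)$ equals $\|\phi-\hat\theta_t\|_{V_t}^2$ plus a term that does not depend on $\phi$. Evaluating the Gaussian integral $F_t(\psi)$ therefore gives
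\begin{align*}
\|\psi-\hat\theta_t\|_{V_t}^2=2\log F_t(\psi)+\|\psi\|_{V_1}^2+n\log\frac{\det V_t}{\det V_1}.
\end{align*}
For both $\psi=\theta$ and $\psi=\phi_t$, the right side is at most $2Y+C+nD\le CY$. The triangle inequality finishes the proof.
\end{proof}

For $t$ in episode $k$, let $e_t=(\theta-\tilde\theta_k)^\top z_t$ be the prediction error.

\begin{lemma}\label{lm:path}
Almost surely, $K\le C\sqrt{TY}$ and $\sum_{t=1}^T\|e_t\|\le C\sqrt T\,Y$.
\end{lemma}

\begin{proof}
If $k<K$ and $T_k\le T_{k-1}$, then the determinant doubled during episode $k$. This happens at most $D$ times, so $T_1,\dots,T_K$ splits into at most $D+2$ strictly increasing runs. For any $q>0$, each run has at most $q$ terms of size at most $q$, and at most $T/q$ terms in all exceed $q$. Thus $K\le(D+2)q+T/q$. Taking $q=\sqrt{T/Y}$ gives the first claim.

Let $t_k'=t_{k+1}-1$ be the last step of episode $k$, and let $r_k=\det V_{t_k'}/\det V_{t_k}$. Then $1\le r_k\le2$ by \eqref{eq:stop}, and $\sum_k\log_2r_k\le D$. The eigenvalues of $V_{t_k}^{-1/2}V_{t_k'}V_{t_k}^{-1/2}$ are at least one and have product $r_k$, so $V_{t_k'}\preceq r_kV_{t_k}$. By the definition of $V_t$,
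\begin{align}
\sum_{t_k\le t<t_k'}\|e_t\|^2
=\|\theta-\tilde\theta_k\|_{V_{t_k'}}^2-\|\theta-\tilde\theta_k\|_{V_{t_k}}^2
\le(r_k-1)\|\theta-\tilde\theta_k\|_{V_{t_k}}^2
\le CY\log_2r_k .
\label{eq:key}
\end{align}
The last inequality uses Lemma \ref{lm:Y} and the bound $r-1\le\log_2r$ on $[1,2]$. Summing over $k$ and applying the Cauchy--Schwarz inequality, we see that these steps contribute at most $\sqrt{CTYD}\le C\sqrt T\,Y$ to $\sum_t\|e_t\|$. Each of the $K$ remaining steps $t_k'$ contributes at most $2M\|z_{t_k'}\|\le C\sqrt Y$. Their total is also at most $C\sqrt T\,Y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $S_k=S(\tilde\theta_k)$. Fix $t$, and let $k$ be the episode containing $t$. Since $w_t$ is independent of $(\theta,z_t,\tilde\theta_k)$,
\begin{align*}
\ee\big[\|x_{t+1}\|_{S_k}^2\big]=\ee\big[\|\theta^\top z_t\|_{S_k}^2+J(\tilde\theta_k)\big].
\end{align*}
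Moreover,
$\|\theta^\top z_t\|_{S_k}^2-\|\tilde\theta_k^\top z_t\|_{S_k}^2=e_t^\top S_k(\theta+\tilde\theta_k)^\top z_t\le C\sqrt Y\|e_t\|$.
Combining these two facts with \eqref{eq:cost} gives
\begin{align*}
\ee[c_t]\le\ee\Big[J(\tilde\theta_k)+\|x_t\|_{S_k}^2-\|x_{t+1}\|_{S_k}^2+C\sqrt Y\|e_t\|\Big].
\end{align*}
Now sum over $t\le T$. Within episode $k$, the quadratic terms telescope to at most $\|x_{t_k}\|_{S_k}^2\le CY$. Hence
\begin{align}
\ee\Big[\sum_{t=1}^Tc_t\Big]\le\ee\Big[\sum_{k=1}^KT_kJ(\tilde\theta_k)\Big]
+C\ee\Big[KY+\sqrt Y\sum_{t=1}^T\|e_t\|\Big].
\label{eq:sum}
\end{align}

Let $b_t=T_{k-1}+1$ if $t=t_k$ for some $k$, and $b_t=0$ otherwise. By \eqref{eq:stop}, $b_t$ is a function of $h_t$ and $T_k\le b_{t_k}$. Also $\sum_{t\le T}b_t=t_K+K\le T+K$. Since $0\le J\le C$, \eqref{eq:TS} gives
\begin{align*}
\ee\Big[\sum_{k=1}^KT_kJ(\tilde\theta_k)\Big]
\le\sum_{t=1}^T\ee[b_tJ(\phi_t)]
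=\sum_{t=1}^T\ee[b_tJ(\theta)]
\le T\ee[J(\theta)]+C\ee[K].
\end{align*}
Substituting this in \eqref{eq:sum} and using Lemma \ref{lm:path}, we obtain $\Reg(T)\le C\sqrt T\,\ee[Y^{3/2}]$. Finally, Markov's inequality gives $\mathbb P(Y>\log(CT)+y)\le e^{-y}$ for $y\ge0$, so $\ee[Y^{3/2}]\le C(\log T)^{3/2}$.
\end{proof}

\section{Regret under the Spectral Radius Condition}\label{sec:radius}

The stability condition printed in \cite{OGJ} is
\begin{align}
\rho(H(\phi))\le\delta<1\qquad\text{for all }\phi\in\Omega_1 .
\label{eq:radius}
\end{align}
For $n=1$ this is Assumption \ref{as:stable}. In higher dimensions it controls the powers of each closed-loop matrix, but not products of different ones. The next result, proved in the appendix, shows that the difference matters for {\tt TSDE}.

\begin{proposition}\label{prop:example}
Let $n=4$, $m=2$, $\Sigma_1=I$ and $\delta=1/2$. There are fixed $Q$, $R$, $M$ and $T^*$ for which the following hold. In both parts, Assumption \ref{as:prior} and \eqref{eq:radius} are satisfied, and the prior is proportional to the standard Gaussian density on $\Omega_1$.
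\begin{enumerate}
\item[(a)] There is a two-point set $\Omega_1$ such that $\Reg(T)\ge2^T$ for all $T\ge T^*$.
\item[(b)] For each $T\ge T^*$, there is a union $\Omega_1$ of two closed balls of positive radius such that $\Reg(T)\ge2^T$.
\end{enumerate}
\end{proposition}

The constants in the analysis of \cite{OGJ} depend only on $n,m,\Sigma_1,M,\delta$. By (b), no bound of that kind holds under \eqref{eq:radius}, even for supports of positive volume. By (a), letting the constant depend on $\Omega_1$ does not help for general compact supports. We do not decide the remaining reading, in which $\Omega_1$ must have positive volume and the constant may also depend on it arbitrarily.

\begin{remark}
In \cite{GSMNO}, the rate $\tilde O(\sqrt T)$ is recovered under \eqref{eq:radius} by making every episode last at least $N$ steps. Our proof covers this variant, with $T_0=N$. The matrices $H(\phi)$ are bounded, so Schur triangularization and \eqref{eq:radius} give $\|H(\phi)^j\|\le C((1+\delta)/2)^j$. Choose $N$ so that the right side is at most $1/2$ for $j\ge N$. Every completed episode is then a contraction by a factor $1/2$, which gives $\|x_t\|\le C\max_{\tau<t}\|w_\tau\|$. This was our only use of Assumption \ref{as:stable}. Inequality \eqref{eq:key} still holds for episodes longer than $N$, and the other episodes add at most $CNK\sqrt Y$ to $\sum_t\|e_t\|$. The rest of the proof is unchanged.
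\end{remark}

\section{Conclusion}

We have derived the $\tilde O(\sqrt T)$ expected regret of {\tt TSDE} from one exponential moment and the episode estimate \eqref{eq:key}. The prior enters only through its support and the sampling identity \eqref{eq:TS}, so it need not be Gaussian. Stability enters only through the bound on the state. Proposition \ref{prop:example} shows that stability of each sampled controller separately cannot take the place of Assumption \ref{as:stable} in Theorem \ref{thm:main}.

\begin{thebibliography}{99}
\bibitem{AS11} Y.~Abbasi-Yadkori and C.~Szepesv\'ari, ``Regret bounds for the adaptive control of linear quadratic systems,'' in \emph{Proc. COLT}, 2011.
\bibitem{AS15} Y.~Abbasi-Yadkori and C.~Szepesv\'ari, ``Bayesian optimal control of smoothly parameterized systems,'' in \emph{Proc. UAI}, 2015.
\bibitem{OGJ} Y.~Ouyang, M.~Gagrani, and R.~Jain, ``Learning-based control of unknown linear systems with Thompson sampling,'' arXiv:1709.04047, 2017.
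\bibitem{GSMNO} M.~Gagrani, S.~Sudhakara, A.~Mahajan, A.~Nayyar, and Y.~Ouyang, ``A modified Thompson sampling-based learning algorithm for unknown linear systems,'' arXiv:2108.08502.
\bibitem{AL18} M.~Abeille and A.~Lazaric, ``Improved regret bounds for Thompson sampling in linear quadratic control problems,'' in \emph{Proc. ICML}, 2018.
\bibitem{Kargin} T.~Kargin, S.~Lale, K.~Azizzadenesheli, A.~Anandkumar, and B.~Hassibi, ``Thompson sampling achieves $\tilde O(\sqrt T)$ regret in linear quadratic control,'' in \emph{Proc. COLT}, 2022.
\bibitem{Kim} Y.~Kim, G.~Kim, J.~Park, and I.~Yang, ``Approximate Thompson sampling for learning linear quadratic regulators with $O(\sqrt T)$ regret,'' arXiv:2405.19380.
\bibitem{OGNJ} Y.~Ouyang, M.~Gagrani, A.~Nayyar, and R.~Jain, ``Learning unknown Markov decision processes: A Thompson sampling approach,'' in \emph{Proc. NIPS}, 2017.
\bibitem{Robbins} H.~Robbins, ``Statistical methods related to the law of the iterated logarithm,'' \emph{Ann. Math. Statist.}, vol.~41, 1970.
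\bibitem{APS11} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' in \emph{Proc. NIPS}, 2011.
\bibitem{WR20} I.~Waudby-Smith and A.~Ramdas, ``Confidence sequences for sampling without replacement,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{RV14} D.~Russo and B.~Van Roy, ``Learning to optimize via posterior sampling,'' \emph{Math. Oper. Res.}, vol.~39, 2014.
\bibitem{ORV13} I.~Osband, D.~Russo, and B.~Van Roy, ``(More) efficient reinforcement learning via posterior sampling,'' in \emph{Proc. NIPS}, 2013.
\end{thebibliography}

\appendix

\begin{proof}[Proof of Proposition \ref{prop:example}]
We construct two models whose gains amplify the state when they alternate, while the data do little to tell the models apart.

\emph{The models.} Let $\lambda\ge12$ be a constant chosen below, and put $\varepsilon=1/(2\lambda^2)$. Write $x=(s,y)$ with $s,y\in\R^2$, and take the cost $c=\|s\|^2+2\varepsilon^{-2}\|y\|^2+\|u\|^2$. For $\{i,j\}=\{1,2\}$, model $\theta^i$ has the noiseless dynamics
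\begin{align*}
s^+(1)=u(2),\qquad s^+(2)=u(1),\qquad
y^+(i)=(1+\varepsilon)s(i)-u(i)/\lambda,\qquad y^+(j)=\varepsilon s(j).
\end{align*}
Define $S$ by $\|x\|_S^2=(3+4\lambda^2)s(i)^2+3s(j)^2+2\varepsilon^{-2}\|y\|^2$. Expanding the squares gives
\begin{align*}
c+\|x^+\|_S^2=\|x\|_S^2+(4+8\lambda^2)\big(u(i)-\lambda s(i)\big)^2+(4+4\lambda^2)u(j)^2 .
\end{align*}
So $S=S(\theta^i)$, and the optimal gain $G_i$ is $u(i)=\lambda s(i)$, $u(j)=0$. Under $G_i$, in either model, $s(i)$ feeds only $s(j)$ and $y$, $s(j)$ feeds only $y$, and $y$ feeds nothing. All four closed-loop matrices are therefore nilpotent. In particular, both models are stabilizable, so their positive definite Riccati solutions are unique. Under $G_i$, the two models predict the same next state, except that model $j$ adds $s(j)$ to $y^+(j)$.

Let $\Omega_1=\{\theta^1,\theta^2\}$. The two matrices have the same Frobenius norm, so each has prior probability $1/2$.

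\emph{A noise event.} Let $(i_t,j_t)=(1,2)$ for even $t$ and $(2,1)$ for odd $t$. For $t\ge2$, let $\xi_t$ be the $s(j_t)$-coordinate of $w_{t-1}$, and let $\omega_t$ be $(-1)^t$ times the $y(j_t)$-coordinate of $w_t$. Define
\begin{align*}
\ell_2=0,\qquad \ell_{t+1}=\ell_t+\xi_t(\omega_t-\xi_t/2).
\end{align*}
Let $E$ be the event on which both of the following hold.
\begin{itemize}
\item For $2\le t<T$, the number $\omega_t-\xi_t/2$ lies in $[-1,0]$ if $\ell_t\ge0$, and in $[0,1]$ otherwise.
\item All the other coordinates of $w_1,\dots,w_{T-1}$ lie in $[1/2,1]$.
\end{itemize}
Each coordinate is confined to a subinterval of $[-3/2,3/2]$ that has length at least $1/2$ and is determined by earlier noise. Hence $\mathbb P(E)\ge p^T$ for an absolute constant $p\in(0,1)$. On $E$, induction gives $|\ell_t|\le1$ for $2\le t\le T$.

\emph{The alternating trajectory.} Suppose that $\theta=\theta^1$, that $E$ occurs, and that $G_{i_t}$ is applied at each time $2\le t\le T$. Then $z_1=0$ and $s_t(j_t)=\xi_t$. The comparison of predictions above shows that $\ell_t=\log(L_t(\theta^2)/L_t(\theta^1))$. Therefore
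\begin{align}
\mu_t(\{\theta^i\})\ge\frac1{1+e}>\frac14,\qquad i=1,2.
\label{eq:balanced}
\end{align}
The coordinate $a_t=s_t(i_t)$ satisfies $a_2\ge1/2$ and $a_{t+1}\ge\lambda a_t$. The other three coordinates of $x_t$ are bounded in absolute value by $1$, $a_t+1$ and $3$. So $\|x_t\|\le12a_t$, and $\lambda a_t\le\|z_t\|\le2\lambda a_t$. Summing a geometric series gives $\|V_t\|\le1+5a_t^2\le9a_t^2$. Thus, for $2\le t\le T$,
\begin{align}
\frac{\det V_{t+1}}{\det V_t}=1+z_t^\top V_t^{-1}z_t\ge1+\frac{\lambda^2}{9}>2,
\qquad
c_T\ge\lambda^2a_T^2\ge\frac{\lambda^{2T-2}}4>\frac{\lambda^{2T-2}}5 .
\label{eq:growth}
\end{align}

\emph{The regret.} The first episode of {\tt TSDE} consists of times $1$ and $2$. By \eqref{eq:growth}, as long as the gains alternate, a new episode starts at every later time. By \eqref{eq:balanced}, each draw selects the required model with probability more than $1/4$. The randomization of the algorithm is independent of $\theta$ and the noise, so the trajectory above occurs with probability at least $\frac12p^T4^{-(T-1)}\ge(p/4)^T$. Choose $\lambda$ with $p\lambda^2\ge12$. Costs are nonnegative and $J\le4M$, so
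\begin{align}
\Reg(T)\ge\Big(\frac p4\Big)^T\frac{\lambda^{2T-2}}5-4MT\ge\frac{3^T}{5\lambda^2}-4MT\ge2^T
\label{eq:lower}
\end{align}
for all $T\ge T^*$, where $T^*$ depends only on $\lambda$ and $M$. This proves (a).

\emph{Positive volume.} Replace the two points by closed Frobenius balls of radius $r$ centered at them. The balls have equal Gaussian mass. Stabilizability is an open condition, and $S$, $G$ and $\rho$ are continuous. Hence Assumption \ref{as:prior} and \eqref{eq:radius} hold with $\delta=1/2$ and a single $M$ for all small $r$. We use this $M$ in (a) as well.

Fix $T\ge T^*$ and keep the same bounded noise event $E$. Let $\theta$ lie in the first ball, and let the sample used at time $t\ge2$ lie in ball $i_t$. As $r\to0$, the states and controls up to time $T$, and the log-likelihoods on each ball, converge to their values in (a). The convergence is uniform over these choices and over $E$. For small $r$, the determinant ratios therefore still exceed $2$, each ball has posterior mass more than $1/4$, and $c_T>\lambda^{2T-2}/5$. So \eqref{eq:lower} holds again, which proves (b).
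\end{proof}

\end{document}
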